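# Contamination-source clustering at a near-parametric rate for arbitrarily many populations with random, strongly identifiable backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $K$ populations mixes a known background with an unknown contaminant, in an unknown proportion, and the task is to group the populations that share a contaminant. We determine the optimal separation exponent for this problem, uniformly in $K$. We assume that the proportions are bounded away from zero, and that the backgrounds are drawn independently, with bounded parameter densities, from a strongly identifiable analytic family such as the Gaussian, Gamma or Poisson family. Suppose that each population has at least $n$ observations and that distinct contaminants are at Cramér–von Mises distance at least $n^{-1/2+\eta}$, with $\eta>0$. Then a cubic-time algorithm misclassifies an expected fraction $O(n^{-c})$ of the populations. The bound is uniform over the number of populations, the number and sizes of the clusters, and the contaminants, which are otherwise arbitrary. The exponent $1/2$ cannot be improved even if the contaminants are observed directly. Among one-parameter natural exponential families, it is attained exactly by those with infinite support. The proof rests on a dimension-free consequence of the restricted projection theorem of Gan, Guo and Wang.

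**Keywords:** Admixture, Clustering, Minimax Separation, Restricted Projections, Semiparametric Mixture.

## 1 Introduction

Suppose that $K$ samples are observed, the $i$th consisting of $n_i\ge n$ independent observations with cumulative distribution function (cdf)

$$L_i=(1-p_i)G_i+p_iF_i. \tag{1}$$

The background $G_i$ is known, while the weight $p_i$ and the contaminant $F_i$ are not. We call *sources* the distinct values $\Phi_1,\dots,\Phi_N$ of the $F_i$. The goal is to recover the clusters

$$\mathcal G_s=\{i:F_i=\Phi_s\},\qquad m_s=\#\mathcal G_s,$$

with $N$ and the sizes $m_s$ unknown.

A single sample does not identify $F_i$; see Bordes et al. (2006) and Patra and Sen (2016). It only places $F_i$ on a segment of the line through $G_i$ and $L_i$. The Inversion–Best Matching (IBM) test of Milhaud et al. (2024a) compares two populations through the distance between their segments. Lopez et al. (2026) apply the same principle to testing independence.

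Milhaud et al. (2024b) posed the clustering problem and built a $k$-sample test and a greedy algorithm from the IBM statistics. Their theory keeps $K$ and the sources fixed. It relies on linear independence conditions, (A1) and (A2) in their paper, which involve the unknown sources. Their clustering guarantee is that the estimated number of groups is eventually at least $N$.

This leaves open how much data the problem requires, and how much of that requirement is due to the unknown weights. Segments from well-separated sources can cross, and a crossing looks exactly like a shared source. Condition (A2) excludes exact crossings. Near-crossings remain, and a union bound over them deteriorates as $K$ grows.

Sample complexities are known for clustering directly observed distributions into two groups (Kumar et al., 2025), where this difficulty does not arise. Approximation algorithms for clustering lines are given by Gao et al. (2010). We know of no published separation rate for clustering in model (1).

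We show that, for random backgrounds from the classical families, the unknown weights cost nothing in the exponent. There are three parts.

1. **Clustering (Theorem 6).** Assume that the weights are bounded below and that the backgrounds are drawn independently, with bounded parameter densities, from a strongly identifiable analytic family. Then separation $n^{-1/2+\eta}$ suffices to classify all but a vanishing fraction of the populations, uniformly in $K$, $N$, the cluster sizes and the sources. Conditions (A1) and (A2) are not needed.
2. **Geometry (Theorem 5).** Under the same assumptions, crossings are rare once a small fraction of the segments is set aside, however many sources there are and however they are arranged. The main tool is the restricted projection theorem of Gan et al. (2022), which we transfer to separated sets in a Hilbert space.
3. **Limits (Proposition 8).** The exponent $1/2$ is optimal. It cannot be attained when the backgrounds have a common finite support, so the result depends on the background family spanning an infinite-dimensional space.

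Section 2 gives the assumptions and recalls the projection theorem. Section 3 contains the geometric results, Section 4 the algorithm and the main theorem, and Section 5 the lower bounds. All proofs are in the Appendix.

## 2 Mathematical background

Fix a probability measure $H$ on $\mathbb R$. We identify a cdf $F$ with the vector $(1,F)$ of the Hilbert space $\mathcal H=\mathbb R\oplus L^2(H)$. The distance between two cdfs is then the Cramér–von Mises distance,
$$\|F-F'\|^2=\int(F-F')^2\,dH\le1.$$

The backgrounds belong to a family $(G_\theta)_{\theta\in\Theta}$ indexed by a compact box, which we rescale to $\Theta=[0,1]^q$. We write $\theta=(\mu,\sigma)$, where $\mu$ is the first coordinate and $\sigma$ collects the others, if any. The last coordinate of $\theta$ is denoted by $\bar\theta$, so $\bar\theta=\mu$ when $q=1$. We write $\partial=\partial/\partial\mu$, and $|\cdot|$ also denotes Lebesgue measure.

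**(W)** The weights lie in a known interval $[\delta_1,\delta_2]$, with $0<\delta_1<\delta_2\le B\delta_1$ and $B\ge2$.

**(F)** The map $\theta\mapsto G_\theta\in\mathcal H$ is real-analytic on a neighbourhood of $\Theta$. For each $\theta\in\Theta$, the vectors $\partial^jG_\theta$, $j\ge0$, are linearly independent modulo the algebraic span of all partial derivatives, of order zero or more, at the points $\theta'\in\Theta$ with $\bar\theta'\ne\bar\theta$.

**(R)** We have $G_i=G_{\theta_i}$, where the $\theta_i$ are independent, with densities bounded by $A$. The sources and the clusters are deterministic.

**(S)** We have $\|\Phi_s-\Phi_t\|\ge\Delta$ for all $s\ne t$.

In (R), the density of $\theta_i$ may depend on $i$, and hence on $F_i$. The weights may be arbitrary measurable functions of $(\theta_1,\dots,\theta_K)$. The samples are drawn conditionally on these parameters.

Assumption (F) is a strong identifiability condition in the tradition of Teicher (1963) and Chen (1995). It involves only the known family, and it holds for the three types of background simulated by Milhaud et al. (2024b).

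**Lemma 1.** *Suppose that every $G_\theta$ is absolutely continuous with respect to $H$. Then (F) holds, on any compact box interior to the parameter space, for:*

- *the Gaussian family with $\theta=(\text{mean},\text{variance})$;*
- *the Gamma family with $\theta=(\text{shape},\text{rate})$;*
- *every one-parameter natural exponential family with infinite support, including the Poisson family.*

We use the following incidence estimate, whose proof relies on Fourier decoupling.

**Theorem 2** (Gan et al., 2022, Theorem 2.1). *Let $1\le d<D$, and let $\operatorname{Tan}(\zeta)$ be the span of the first $d$ derivatives of the curve $(\zeta,\zeta^2/2!,\dots,\zeta^D/D!)$. For each $\zeta$ in a $\delta$-net of $[-1,1]$, tile $\mathbb R^D$ by boxes with $d$ sides of length $\delta$, parallel to $\operatorname{Tan}(\zeta)$, and $D-d$ sides of length $1$. Let $\mathbb W$ be a collection of these boxes.*

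*Let $0<\alpha<d$ and $\varepsilon>0$. Let $\nu$ be a finite nonzero Borel measure on the unit ball that gives mass at most $\Lambda r^\alpha$ to every ball of radius $r$. If every point of its support lies in at least $\delta^{\varepsilon-1}$ boxes of $\mathbb W$, then*
$$\#\mathbb W\ge c_{D,\alpha,\varepsilon}\,\nu(\mathbb R^D)\,\Lambda^{-1}\,\delta^{-1-\alpha+C_D\sqrt\varepsilon}.$$

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the family, on $H$, on $B$, and on the fixed parameters of the statement at hand. The same applies to the threshold implicit in the word "small". None of them depends on $K$, $N$ or the sources.

## 3 Crossings between segments

A population with source $s$ and background $\theta$ determines a segment contained in
$$\ell_s(\theta,a)=(1-a)\Phi_s+aG_\theta,\qquad 1-a\in[1/B,B]. \tag{2}$$

### 3.1 Two preliminary results

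The first result says that a point on a typical segment nearly determines the source of that segment. We need it for a slightly larger set. Given $\rho,\kappa>0$ and $\theta=(\mu,\sigma)$, let $P_t(\theta)$ be the set of vectors
$$\lambda\Phi_t+bG_\theta+aG_{(\mu_1,\sigma)}$$
with $\lambda\in[B^{-2},B^2]$, $|a|,|b|\le B^2$, $\mu_1\in[0,1]$ and $|\mu_1-\mu|\le\rho^\kappa$.

**Proposition 3.** *Assume (F), and let $\beta,\kappa\in(0,1)$. Let $\rho$ be small, and suppose that (S) holds with $\Delta\ge\rho^{1-\beta}$. Then there are sets $\Theta_t\subset\Theta$, with $\sum_tm_t|\Theta_t|\le\rho^cK$, such that for every $Y\in\mathcal H$ and every $\sigma$,*
$$\#\big\{t:\ \operatorname{dist}(Y,P_t(\theta))\le\rho\ \text{ for some }\theta=(\mu,\sigma)\notin\Theta_t\big\}\le\rho^{-\kappa}.$$

The second result is an anti-concentration bound that is uniform in the source.

**Lemma 4.** *Assume (F). There is $M\ge1$ with the following property. For every $F\in\mathcal H$ and $\omega\in(0,1/2]$, there is a set $Z(F,\omega)\subset\Theta$ of measure at most $4\omega$ such that, for all $Y\in\mathcal H$, $\theta\in\Theta$, $\sigma'$ and $e,r>0$, each of the following sets of $\mu'$ has measure at most $C\omega^{-M}e/r$. In both, $\theta'=(\mu',\sigma')$ is required to lie outside $Z(F,\omega)$.*

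*(i) The set where $\operatorname{dist}(Y-bG_{\theta'},\mathbb RF)\le e$ for some $|b|\ge r$.*

*(ii) The set where $|\bar\theta'-\bar\theta|\ge\omega$ and $\operatorname{dist}(Y-bG_{\theta'},\operatorname{span}(F,G_\theta))\le e$ for some $|b|\ge r$.*

### 3.2 Crossings are rare

Fix a tolerance $\tau$. We write $(s,\theta)\to(t,\theta')$ if $s\ne t$ and
$$\|\ell_s(\theta,a)-\ell_t(\theta',b)\|\le4\tau \tag{3}$$
for some $a,b$ in the range (2) with $|a|\le|b|$. Any two segments from different sources that come within $4\tau$ of each other are related in at least one direction.

**Theorem 5.** *Assume (F), and let $\eta\in(0,1)$. Let $\tau$ be small, and suppose that (S) holds with $\Delta\ge\tau^{1-\eta}$. Then there are sets $\Theta_t^*\subset\Theta$, with $\sum_tm_t|\Theta_t^*|\le\tau^cK$, such that for every $s$ and $\theta$,*
$$\sum_t\big|\{\theta'\notin\Theta_t^*:(s,\theta)\to(t,\theta')\}\big|\le\tau^c.$$

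The sum runs over all the sources, yet the bound does not involve their number.

## 4 Clustering strategy

Let $\widehat L_i$ be the empirical cdf of sample $i$. Inverting (1) gives the empirical segment
$$\widehat\ell_i(v)=G_i+\frac{\widehat L_i-G_i}{v},\qquad v\in[\delta_1,\delta_2].$$
We use the best matches of Milhaud et al. (2024a) as candidate sources, and choose among them by greedy covering.

**Algorithm 1** (tolerance $\tau$).

1. For every ordered pair $i\ne j$, let $(v_{ij},v'_{ij})$ minimize $\|\widehat\ell_i(v)-\widehat\ell_j(v')\|$. The *candidates* are the points $\widehat\ell_i(v_{ij})$ and the points $\widehat\ell_i(\delta_1)$.
2. Choose a candidate that lies within $\tau$ of the largest number of unassigned segments. The corresponding populations form a new block.
3. For each $i$ in this block, let $\widehat F_i$ be the chosen candidate, and let $\widehat p_i$ minimize $\|\widehat\ell_i(v)-\widehat F_i\|$.
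4. Repeat steps 2 and 3 until every population is assigned.

Each minimization is a convex quadratic problem in the one or two variables $1/v$ and $1/v'$. Given the Gram matrix of the $G_i$ and the $\widehat L_i$, the algorithm takes $O(K^3)$ operations.

For the resulting blocks $S_1,S_2,\dots$, the misclassified fraction is
$$\mathcal L=1-\frac1K\max_\pi\sum_s\#(\mathcal G_s\cap S_{\pi(s)}),$$
where $\pi$ ranges over the one-to-one partial matchings of clusters to blocks.

**Theorem 6.** *Assume (W), (F), (R) and (S), and let $\eta\in(0,1)$. There are $c,C>0$, depending only on the family, $H$, $B$ and $\eta$, such that for every $\tau\in(0,1)$ with $\tau^{1-\eta}\le\Delta$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal L\le CA\big\{\tau^c+(\delta_1\sqrt n\,\tau)^{-c}\big\}. \tag{4}$$
*The same bound holds for the expectation of*
$$\frac1K\,\#\Big\{i:\ i\text{ is not alone in its cluster, and }\ \|\widehat F_i-F_i\|+\Big|\frac{\widehat p_i}{p_i}-1\Big|>\tau^{1-\eta}\Big\}.$$

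Two choices of $\tau$ give the following.

**Corollary 7.** *Assume (W), (F), (R) and (S), with $\delta_1,\delta_2,A$ fixed and $\Delta\ge n^{-1/2+\eta}$ for some $\eta\in(0,1/2)$.*

*(i) With $\tau=n^{-1/2+\eta/2}$, we have $\mathbb E\mathcal L=O(n^{-c})$.*

*(ii) With $\tau=n^{-1/2}\log n$, which requires no knowledge of $\eta$, we have $\mathbb E\mathcal L\to0$.*

*Both statements are uniform in $K$, $N$, the cluster sizes, the weights and the sources.*

Singletons, pairs and very large clusters may coexist. Since $\delta_1$ appears explicitly in (4), Theorem 6 also covers rare contamination with comparable weights, with $n\delta_1^2$ in the role of $n$.

The bound is linear in $A$, so little randomness is needed. In (i), the $\theta_i$ may be arbitrary deterministic values perturbed, within $\Theta$, by independent uniform errors of width $n^{-c'}$, for a small $c'>0$.

## 5 Limits of the method

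Fix $\delta_1<\min(\delta_2,1)$. Take the $\theta_i$ uniform and $n_i=n$, and define
$$R_n(\Delta)=\sup_K\ \inf_{\text{procedures}}\ \sup\ \mathbb E\mathcal L,$$
where the inner supremum is over the sources, clusters and weights satisfying (W) and (S).

**Proposition 8.** *(i) Under (F), we have $R_n(cn^{-1/2})\ge1/8$. The same holds if the contaminants are observed directly.*

*(ii) Suppose instead that the backgrounds are supported on $d+1\ge2$ fixed atoms of $H$, with probabilities bounded away from zero. Then, for every $\alpha>(d-1)/(2d)$,*
$$\liminf_{n\to\infty}R_n(n^{-\alpha})\ge1-\frac{d-1}{2d\alpha}>0.$$

Lemma 1, Corollary 7 and Proposition 8 give a dichotomy. For a nondegenerate one-parameter natural exponential family dominated by $H$, we have $R_n(n^{-\alpha})\to0$ for every $\alpha<1/2$ if and only if the support is infinite.

**Remark 9.** Assumption (R) cannot simply be dropped. Take four linearly independent backgrounds, indexed modulo $4$, and put
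$$\Psi_j=\tfrac1{15}(8G_j+4G_{j-1}+2G_{j-2}+G_{j-3}).$$
Then $\tfrac12G_j+\tfrac12\Psi_j=\tfrac34G_j+\tfrac14\Psi_{j-1}$. These four laws arise from the sources $\Psi_1,\Psi_3$ with clusters $\{1,2\},\{3,4\}$. They also arise from $\Psi_2,\Psi_4$ with clusters $\{2,3\},\{4,1\}$. Sources chosen after seeing the backgrounds can therefore defeat every method, even with infinite samples.

**Remark 10.** Theorem 6 controls the misclassified fraction, and does not assert exact recovery. Its constants are not explicit, and we do not know whether the factor $n^\eta$ can be replaced by a power of $\log n$. It does not apply to the mortality data of Milhaud et al. (2024b), which are grouped into four age classes. For data of that type, Proposition 8(ii) shows that the exponent attainable uniformly in $K$ is at most $1/3$.

## Appendix

### A.1 Proof of Lemma 1

In the interior of the parameter space, the densities of an exponential family depend analytically on the parameter as elements of $L^1$. The map from densities to $\mathcal H$ is bounded and linear, which gives analyticity.

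A signed measure that is absolutely continuous with respect to $H$, and whose cdf vanishes $H$-almost everywhere, is zero. It therefore suffices to check independence for the densities $g_\theta$.

In the Gaussian case, every derivative is a polynomial times $g_\theta$, and the polynomial for $\partial^jg_\theta$ has degree exactly $j$. The functions $x^jg_\theta(x)$ have distinct orders of growth at $+\infty$ for distinct pairs $(j,\theta)$, so they are independent.

In the Gamma case, the derivatives at rate $b$ are combinations of functions $x^a(\log x)^je^{-bx}$. These are independent for distinct triples $(a,j,b)$, for the same reason. Moreover, $\partial^jg_\theta/g_\theta$ is a polynomial in $\log x$ of degree exactly $j$.

In a natural exponential family, $\partial^jg_\theta$ is $e^{\theta x}$ times a polynomial of degree exactly $j$. A nontrivial real exponential polynomial has finitely many real zeros, so it cannot vanish on an infinite support. ∎

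### A.2 Two lemmas on osculating flats

Fix integers $1\le k<D$, and put
$$d=D-k,\qquad \Gamma(\zeta)=(1,\zeta,\dots,\zeta^{D-1}),\qquad V(\zeta)=\operatorname{span}\big(\Gamma(\zeta),\dots,\Gamma^{(k-1)}(\zeta)\big).$$
Coordinates are indexed from $0$ to $D-1$, and $\mathbb B_r$ is the ball of radius $r$ about the origin. The first lemma restates Theorem 2 as a multiplicity bound, a standard form for such results (compare Ohm, 2023).

**Lemma 11.** *Let $\nu$ be a measure on the unit ball with $\nu(x+\mathbb B_r)\le\Lambda r^d$ for all $x$ and $r$. For each $\kappa>0$ there is $c=c(D,\kappa)>0$ such that, for small $\delta$, the set of pairs $(x,\zeta)\in\mathbb R^D\times[0,1]$ with*
$$\nu\big(x+V(\zeta)+\mathbb B_\delta\big)\ge\Lambda\delta^{d-\kappa} \tag{5}$$
*has $(\nu\otimes\mathrm{Leb})$-measure at most $\delta^c\nu(\mathbb R^D)$.*

*Proof.* Identify vectors with polynomials in $X$ of degree less than $D$. Then $V(\zeta)^\perp$ consists of the polynomials vanishing to order $k$ at $\zeta$. It is spanned by the derivatives of orders $0,\dots,d-1$ of $\zeta\mapsto(X-\zeta)^{D-1}$. After a fixed linear change of coordinates, which affects only constants, we may thus assume that $V(\zeta)=\operatorname{Tan}(\zeta)^\perp$.

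For each net point, use a grid tiling. Let $\mathbb W$ consist of the boxes that meet the $C$-fold dilate of a box, from the same tiling, of mass at least $c\Lambda\delta^{d-\kappa}$. Then
$$\#\mathbb W\le C\nu(\mathbb R^D)\Lambda^{-1}\delta^{-1-d+\kappa}.$$
Suppose that (5) holds, with $x$ in the unit ball. The part of $x+V(\zeta)+\mathbb B_\delta$ inside that ball is covered by boundedly many boxes of the tiling at the net point nearest to $\zeta$. Hence $x$ lies in a box of $\mathbb W$ from that tiling.

Let $X_0$ be the set of points lying in at least $\delta^{\varepsilon-1}$ boxes of $\mathbb W$. For $x\notin X_0$, the set of $\zeta$ satisfying (5) has measure at most $C\delta^\varepsilon$.

Since $\nu$ lives on the unit ball, it satisfies the hypothesis of Theorem 2, with the same $\Lambda$, for every $\alpha<d$. Applying that theorem to the restrictions of $\nu$ to compact subsets of $X_0$ gives
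$$\nu(X_0)\le C\nu(\mathbb R^D)\,\delta^{\kappa-(d-\alpha)-C_D\sqrt\varepsilon}.$$
Choose $d-\alpha$ and $\varepsilon$ so small that the exponent is at least $\kappa/2$. ∎

The next lemma concerns a very short arc of $\Gamma$. We will need this because the background family is close to a finite-dimensional space only on short arcs.

**Lemma 12.** *Let $k\ge4$, $D=k^2+1$ and $C_1\ge1$. Let $\rho$ be small, put $h=\rho^{1/k^2}$, and suppose that $\rho h^{-2(k+2)}\le\Delta\le1$. Let $x_1,\dots,x_N\in\mathbb R^D$ satisfy*
$$1/C_1\le|x_t|\le C_1,\qquad \operatorname{dist}(x_{t'},\mathbb Rx_t)\ge\Delta/C_1\quad(t\ne t').$$
*Let $N_t(\zeta)$ be the number of $t'$ such that $\operatorname{dist}(x_t-\lambda x_{t'},V(\zeta))\le C_1\rho$ for some $\lambda\in[1/C_1,C_1]$. Then*
$$\sum_t\big|\{\zeta\in[0,h]:N_t(\zeta)>\rho^{-2/k}\}\big|\le\rho^{c_0}Nh,$$
*where $c_0>0$ depends only on $k$.*

*Proof.* Define tubes and their cores by
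$$U_t=[1/C_1,2C_1]\,x_t+\mathbb B_{4C_1\rho},\qquad U_t'=[1,2]\,x_t+\mathbb B_{C_1\rho},$$
and let $U=\bigcup_tU_t$. The tubes are at mutual distance at least $c\Delta$. Both $U_t$ and $U_t'$ have volume of order $\rho^{D-1}$.

For $y>0$, put
$$y_j=yh^j,\qquad \Pi_y=\prod_{j}[-y_j,y_j],\qquad v(y)=\rho^k\prod_{j\ge k}y_j.$$

*Step 1: non-concentration.* We claim that, for all $x$ and $y$,
$$|U\cap(x+\Pi_y)|\le Ch^{-k}v(y). \tag{6}$$
The part of a tube inside a box with sides $w_j\le w$ is covered by $C(1+w/\rho)$ cubes of side $\rho$. Its volume is thus at most $C(1+w/\rho)\prod_j\min(w_j,\rho)$.

If $y\le\Delta$, the box meets boundedly many tubes, so the left side of (6) is at most
$$C(1+y/\rho)\,\rho^k\min(y_k,\rho)\prod_{j>k}y_j.$$
Since $(1+y/\rho)\min(y_k,\rho)\le y_k+y\le2h^{-k}y_k$, this gives (6).

Now let $y>\Delta$, and put $u=\Delta/\rho$ and $\bar y=\min(y,1)$. Cut the box into boxes with sides of order $\min(y_j,\Delta)$. Because $U$ is bounded, at most $C\prod_j\max(1,\min(y_j,1)/\Delta)$ of them meet $U$. Each contains a volume at most $Cu\prod_j\min(y_j,\rho)$ of $U$. Therefore
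$$\frac{|U\cap(x+\Pi_y)|}{v(y)}\le Cu\Big(\frac{\bar y}{\Delta}\Big)^k\prod_{j\ge k}\phi(y_j),\qquad \phi(w)=\max\Big(1,\frac w\Delta\Big)\min\Big(1,\frac\rho w\Big).$$
Here $\phi\le1$, and $\phi(w)\le u^{-1/2}$ when $w\ge\Delta u^{-1/2}$.

Let $J\ge0$ be the least integer with $\bar y\le\Delta h^{-J}$. The hypothesis on $\Delta$ gives $J\le k^2-2(k+2)$, so $k+J+1\le D-1$. For the $J+2$ indices $k\le j\le k+J+1$,
$$y_j\ge\Delta h^{j+1-J}\ge\Delta h^{k+2}\ge\Delta u^{-1/2}.$$
The ratio is thus at most $C(h^{-k}u^{-1/2})^J\le C$. This proves (6).

*Step 2: many neighbours give a heavy flat.* Let $x\in U_t'$, and let $t'$ be counted in $N_t(\zeta)$. Then $x+V(\zeta)$ contains a point $x'$ with $x'+\mathbb B_{C_1\rho}\subset U_{t'}$. The space $V(\zeta)$ is a graph of bounded slope over the first $k$ coordinates. Hence $x+V(\zeta)+\Pi_\rho$ meets $U_{t'}$ in a volume at least $cv(\rho)$. Summing over $t'$,
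$$|U\cap(x+V(\zeta)+\Pi_\rho)|\ge cN_t(\zeta)\,v(\rho). \tag{7}$$

*Step 3: rescaling.* Let $T=c_1\operatorname{diag}(h^{D-j})_{j<D}$, with $c_1$ so small that $TU$ lies in the unit ball. Then $TV(\zeta)=V(\zeta/h)$, and $T\Pi_y$ is a cube of half-side $c_1h^Dy$.

Let $\nu$ be the image under $T$ of Lebesgue measure on $U$. Put $\delta=\sqrt D\,c_1h^D\rho$, so that $T\Pi_\rho\subset\mathbb B_\delta$ and $\rho^3\le\delta\le\rho$. By (6), Lemma 11 applies with
$$\Lambda\delta^d=C\rho^{-1/k}v(\rho).$$
If $N_t(\zeta)>\rho^{-2/k}$, then (7) shows that $(Tx,\zeta/h)$ satisfies (5), with $\kappa=1/(4k)$, for every $x\in U_t'$. Thus
$$\sum_t|U_t'|\,h^{-1}\big|\{\zeta\in[0,h]:N_t(\zeta)>\rho^{-2/k}\}\big|\le\delta^c|U|,$$
where $c$ depends only on $k$. The lemma follows with $c_0=c/2$. ∎

### A.3 Proof of Proposition 3

We may take $\Delta=\rho^{1-\beta}$. Choose an integer $k\ge4/\kappa$ with $(k+2)/k^2\le\beta/2$, and take $D$, $h$ and $c_0$ from Lemma 12. Its hypothesis on $\Delta$ then holds.

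Partition $\Theta$ into a grid of *strips*. A strip is the product of a $\mu$-interval, of length between $h/2$ and $h$, with a $\sigma$-cube of side at most $\rho$. Cut each strip into *cells*, whose $\mu$-intervals have length between $\rho^{1/k}/2$ and $\rho^{1/k}$. Each $\Theta_t$ will be a union of cells, constructed one strip at a time.

For a cell $Q$, let $P_t(Q)=\bigcup_{\theta\in Q}P_t(\theta)$. Say that $t$ and $t'$ *collide over $Q$* if $\operatorname{dist}(P_t(Q),P_{t'}(Q))\le2\rho$. Fix a strip with lower corner $(\mu_0,\sigma_0)$. Form a graph on the sources by joining those that collide over some cell of this strip.

*Step 1: balls in this graph are nearly finite-dimensional.* Let $e_j=\partial^jG_{(\mu_0,\sigma_0)}/j!$ for $j<D-1$, and let $E$ be their span. Let $e_{D-1}$ be any unit vector orthogonal to $E$. By (F) and compactness, $(e_j)_{j<D}$ is a uniformly well-conditioned basis of its span, which we identify with $\mathbb R^D$.

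Since $h^{D-1}=\rho$, Taylor's formula gives
$$G_{(\mu_0+\zeta,\sigma)}=\Gamma(\zeta)+O(\rho),\qquad \operatorname{dist}(\Gamma(\zeta),E)=O(\rho),$$
for $|\zeta|\le2h$ and $\sigma$ in the cube. Moreover, $\operatorname{dist}(\Gamma(\zeta'),V(\zeta))=O(\rho)$ when $|\zeta'-\zeta|\le2\rho^{1/k}$.

As $\rho^\kappa\le\rho^{1/k}$, a collision over $Q$ therefore yields $\lambda\in[B^{-4},B^4]$ with
$$\operatorname{dist}(\Phi_t-\lambda\Phi_{t'},E)\le C\rho,\qquad \operatorname{dist}(\Phi_t-\lambda\Phi_{t'},V(\zeta))\le C\rho. \tag{8}$$
The second bound holds for every $\zeta$ such that $\mu_0+\zeta$ lies in the $\mu$-interval of $Q$.

Put $l^*=\lceil2D/c_0\rceil$, and consider a graph ball of radius $l^*$ about a source $t_0$. Choose $e_{D-1}$ so that $\Phi_{t_0}\in E+\mathbb Re_{D-1}$. By the first bound in (8), every source in the ball lies within $C\rho$ of this $D$-dimensional space. Let $x_t$ be its orthogonal projection.

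The first coordinate of $\mathcal H$ gives $\operatorname{dist}(\Phi_{t'},\mathbb R\Phi_t)\ge\Delta/2$ for $t\ne t'$. So the $x_t$ satisfy the hypotheses of Lemma 12, with a constant $C_1$. In particular they are bounded and $c\Delta$-separated, and the ball contains at most $C\Delta^{-D}\le\rho^{-D}$ sources. The second bound in (8) is preserved by the projection.

*Step 2: unequal cluster sizes.* Call $t$ *light* if it has a neighbour $t'$ with $m_t\le\rho^{D+1}m_{t'}$. All degrees are at most $\rho^{-D}$, so the light sources have total size at most $\rho K$. For each light $t$, put the whole strip into $\Theta_t$. Divide the other sources into classes according to the value of $\lfloor\log_2m_t\rfloor$.

*Step 3: ball growing.* We treat each class by the ball-growing method of Awerbuch (1985). Let $R$ be the set of its remaining members, and pick $t_0\in R$. Let $R_l$ be the ball of radius $l$ about $t_0$ in the graph induced on $R$. Since $\#R_{l^*}\le\rho^{-D}$, there is $l<l^*$ with
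$$\#R_{l+1}\le\rho^{-c_0/2}\,\#R_l.$$

For each $t\in R_l$, put into $\Theta_t$ every cell of the strip over which $t$ collides with more than $\rho^{-2/k}$ members of $R$. All these members belong to $R_{l+1}$. By (8) and Lemma 12 applied to $R_{l+1}$, the fractions of the strip discarded for the sources $t\in R_l$ sum to at most
$$2\rho^{c_0}\,\#R_{l+1}\le2\rho^{c_0/2}\,\#R_l.$$
Delete $R_l$ from $R$, and repeat until $R$ is empty.

Sizes within a class differ by a factor at most $2$. Summing over classes and strips gives
$$\sum_tm_t|\Theta_t|\le(\rho+4\rho^{c_0/2})K.$$

*Step 4: counting.* Fix $Y$ and a cell $Q$. Consider the sources $t$ with $Q\not\subset\Theta_t$ and $\operatorname{dist}(Y,P_t(Q))\le\rho$. They collide pairwise over $Q$ and none is light, so they occupy at most $C\log(1/\rho)$ classes.

In each class, take one of them that was deleted first. All the others were in $R$ at that time, so the class contributes at most $\rho^{-2/k}$ sources.

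A given $\sigma$ occurs in at most $2\rho^{-1/k}$ cells. The total count is therefore at most $C\rho^{-3/k}\log(1/\rho)\le\rho^{-\kappa}$. ∎

### A.4 Proof of Lemma 4

*Step 1: a quantitative form of (F).* We claim that there are $c_2\in(0,1]$ and $M_0\ge1$ such that
$$\operatorname{dist}\big(\partial G_\theta,\ \operatorname{span}(G_\theta,G_{\theta_1},G_{\theta_2},G_{\theta_3},\partial G_{\theta_3})\big)\ge c_2\omega^{M_0} \tag{9}$$
whenever $|\bar\theta-\bar\theta_j|\ge\omega$ for $j=1,2,3$.

We use two facts about the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets (van den Dries and Miller, 1996). It has definable choice, and every definable function of one variable has a convergent Puiseux expansion at $0^+$.

The distance in (9) is a semialgebraic function of a Gram matrix with analytic entries. Its infimum $\psi(\omega)$ under the constraints is therefore definable, and it is nondecreasing. By the Puiseux expansion, it suffices to show that $\psi(\omega)>0$ for each $\omega>0$.

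Suppose that $\psi(\omega)=0$. The two facts give an analytic arc $(\theta(z),\theta_1(z),\theta_2(z),\theta_3(z))$, $0\le z<z_0$, in the compact constraint set, along which the distance tends to $0$ as $z\downarrow0$. The vectors $G_{\theta_j(z)}$ and $\partial G_{\theta_3(z)}$ are power series in $z$. Their coefficients lie in the algebraic span $\mathcal J$ of the derivatives at the points $\theta_j(0)$.

Select among these four vectors a basis of their span for small $z>0$. If the selected vectors are dependent at $z=0$, replace one of them by a combination that vanishes at $0$, divided by $z$. This preserves the span for $z>0$, keeps the coefficients in $\mathcal J$, and lowers the order of vanishing of the Gram determinant. After finitely many steps the vectors are independent at $0$. Their span therefore converges to a subspace of $\mathcal J$.

By (F), $G_{\theta(0)}$ and $\partial G_{\theta(0)}$ are independent modulo $\mathcal J$. So the distance has a positive limit along the arc, a contradiction. This proves (9).

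*Step 2: the exceptional set.* Put $\chi=c_2\omega^{M_0}/2$. Call a triple $(\theta',\theta,\lambda)$ *degenerate* if $|\bar\theta'-\bar\theta|\ge\omega$ and
$$\operatorname{dist}\big(\partial G_{\theta'}-\lambda F,\ \operatorname{span}(G_{\theta'},G_\theta)\big)<\chi.$$
By (9), this forces $\lambda\ne0$.

Take two degenerate triples with $|\lambda_1|\le|\lambda_2|$. Subtracting $\lambda_1/\lambda_2$ times the second relation from the first eliminates $F$ and leaves an error below $2\chi$. By (9), $\bar\theta_1'$ must then be within $\omega$ of $\bar\theta_2$ or of $\bar\theta_2'$.

If there is no degenerate triple, let $Z(F,\omega)$ be empty. Otherwise, choose a sequence of degenerate triples along which $|\lambda|$ tends to its supremum and $(\theta',\theta)$ converges. Take the sequence constant if the supremum is attained. Comparing with its terms shows that every degenerate triple has $\bar\theta'$ within $\omega$ of one of two fixed numbers. Let $Z(F,\omega)$ be the union of the two corresponding slabs, which has measure at most $4\omega$.

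For $\theta'\notin Z(F,\omega)$ we now have
$$\operatorname{dist}(\partial G_{\theta'},\,W+\mathbb RG_{\theta'})\ge\chi, \tag{10}$$
with $W=\operatorname{span}(F,G_\theta)$, whenever $|\bar\theta-\bar\theta'|\ge\omega$. Since $\omega\le1/2$, such a $\theta$ always exists, so (10) also holds with $W=\mathbb RF$.

*Step 3: the measure bound.* Let $\mu_1'$ and $\mu_2'$ belong to the set in (i) or (ii), and let $W$ be the corresponding space. Subtracting the two defining relations gives
$$\operatorname{dist}(G_{\theta_2'},\,W+\mathbb RG_{\theta_1'})\le2e/r.$$
With $x=|\mu_1'-\mu_2'|$, Taylor's formula and (10) give $\chi x-Cx^2\le2e/r$. Hence the set has diameter at most $4e/(r\chi)$ inside any interval of length $\chi/(2C)$. Its measure is at most $Ce/(r\chi^2)$, which proves the lemma with $M=2M_0$. ∎

### A.5 Proof of Theorem 5

Put $\rho=\tau^{1-\eta/2}$. Then $\Delta\ge\rho^{1-\eta/2}$ and $\tau/\rho\le\rho^{\eta/2}$. Define
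$$\kappa=\frac{\eta}{2\{M(M+2)+2\}},\qquad \omega_1=\rho^\kappa,\qquad \omega=\rho^{(M+2)\kappa}.$$
Take the sets $\Theta_t$ from Proposition 3, with $\beta=\eta/2$, and let
$$\Theta_t^*=\Theta_t\cup Z(\Phi_t,\omega)\cup Z(\Phi_t,\omega_1).$$
These sets satisfy the required measure bound.

Fix $(s,\theta)$. If (3) holds with $|a|\le|b|$, then $\Delta\le2|b|+4\tau$, so $|b|\ge\Delta/4$. Hence $r\le|b|<2r$ for one of $O(\log(1/\rho))$ dyadic numbers $r\ge\rho$. Fix such an $r$.

Choose a $\rho/2$-net $\mathcal Y$ of $\{\ell_s(\theta,a):|a|\le2r\}$ with at most $Cr/\rho$ points. In any crossing at scale $r$, the point $\ell_t(\theta',b)\in P_t(\theta')$ is within $\rho$ of some $Y\in\mathcal Y$. By Proposition 3, for each $\sigma'$, the number of pairs $(Y,t)$ that can occur with $\theta'\notin\Theta_t^*$ is at most
$$C(r/\rho)\,\rho^{-\kappa}. \tag{11}$$

*Case 1: $|\bar\theta'-\bar\theta|\ge\omega$.* Dividing (3) by $1-a$ gives
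$$\operatorname{dist}\Big(\Phi_s-\frac b{1-a}G_{\theta'},\ \operatorname{span}(\Phi_t,G_\theta)\Big)\le4B\tau.$$
By Lemma 4(ii), for each $t$ and $\sigma'$, the possible $\mu'$ have measure at most $C\omega^{-M}\tau/r$. By (11), this case contributes at most
$$C\rho^{-\kappa}\omega^{-M}\tau/\rho\le C\rho^\kappa.$$

*Case 2: $|\bar\theta'-\bar\theta|<\omega$ and $q\ge2$.* Here $\sigma'$ is confined to a set of measure at most $2\omega$. By Lemma 4(i), for each $\sigma'$ and each pair $(Y,t)$, the possible $\mu'$ have measure at most $C\omega_1^{-M}\rho/r$. This case contributes at most
$$C\omega\,\rho^{-\kappa}\omega_1^{-M}=C\rho^\kappa.$$

*Case 3: $|\bar\theta'-\bar\theta|<\omega$ and $q=1$.* Here $|\mu-\mu'|\le\rho^\kappa$. Dividing (3) by $1-a$ shows that $\Phi_s$ is within $4B\tau\le\rho$ of $P_t(\theta')$. By Proposition 3 with $Y=\Phi_s$, at most $\rho^{-\kappa}$ sources occur. This case contributes at most $2\omega\rho^{-\kappa}\le2\rho^\kappa$.

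Summing over $r$ gives at most $C\rho^\kappa\log(1/\rho)\le\tau^c$. ∎

### A.6 Proof of Theorem 6

Put $\xi=\delta_1\sqrt n\,\tau$ and $\tau'=\tau/\sqrt\xi$. Since $A\ge1$, we may assume that $\tau$ is small and that $\xi\ge16$. Write $s(i)$ for the source of population $i$.

*Step 1: noise.* Call $i$ *noisy* if $\|\widehat L_i-L_i\|>\delta_1\tau'$. Since $\mathbb E\|\widehat L_i-L_i\|^2\le1/(4n)$, this has probability at most $1/(4\xi)$. If $i$ is not noisy, then
$$\|\widehat\ell_i(v)-\ell_{s(i)}(\theta_i,1-p_i/v)\|\le\tau'\qquad\text{for all }v\in[\delta_1,\delta_2]. \tag{12}$$

*Step 2: most sources are close to a candidate.* In each cluster with at least two members, fix a cyclic permutation $i\mapsto i^+$. Let
$$d_i=\operatorname{dist}\big(G_i,\operatorname{span}(F_i,G_{i^+})\big).$$
Condition on $\theta_{i^+}$, and apply Lemma 4(ii) with $Y=0$ and $r=1$. This gives $\mathbb P(d_i\le x)\le A(6\omega+C\omega^{-M}x)$. Optimizing over $\omega$,
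$$\mathbb P(d_i\le x)\le CAx^{1/(M+1)}. \tag{13}$$

If neither $i$ nor $i^+$ is noisy, then (12) and the definition of $d_i$ give
$$|1-p_i/v|\,d_i\le\|\widehat\ell_i(v)-\widehat\ell_{i^+}(v')\|+2\tau'\qquad\text{for all }v,v'. \tag{14}$$
At the best match, the norm on the right is at most $2\tau'$, by comparison with the true weights. If moreover $d_i\ge16/\sqrt\xi$, the resulting candidate is within $\tau'+4\tau'/d_i\le\tau/2$ of $F_i$.

Call a cluster *covered* if some candidate is within $\tau$ of the empirical segments of all its non-noisy members. Singletons are always covered. By the above, any other cluster fails to be covered with probability at most $CA\xi^{-c}$.

Call $i$ *good* if it is not noisy, its cluster is covered, and $\theta_i\notin\Theta^*_{s(i)}$. Let $K_0$ be the number of populations that are not good. By Theorem 5,
$$\mathbb EK_0\le CAK(\tau^c+\xi^{-c}).$$
The greedy rule has the following property.

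(G) When a block is formed, its size is at least the number of unassigned good members of any one cluster.

*Step 3: blocks are nearly pure.* Define
$$X=\sum_{i,j}\frac1{m_{s(j)}}\,\mathbb 1\big\{(s(i),\theta_i)\to(s(j),\theta_j),\ \theta_j\notin\Theta^*_{s(j)}\big\}.$$
By (R) and Theorem 5, $\mathbb EX\le AK\tau^{c_3}$ for some $c_3>0$. Put $w=\tau^{c_3/2}$.

Call $j$ *regular* if it is good and its block has size at least $w\,m_{s(j)}$. Consider the first time that a good but irregular member of $\mathcal G_s$ is assigned. By (G), fewer than $wm_s$ good members of $\mathcal G_s$ were still unassigned. So at most $K_0+wK$ populations are irregular.

Give each block $S$ an *owner*, namely a cluster $\mathcal G_s$ that maximizes $\#(S\cap\mathcal G_s)$. Let $\iota(S)$ be the number of members of $S$ outside its owner. Then
$$\iota(S)\le\frac{\#\{(i,j)\in S^2:s(i)\ne s(j)\}}{\#S}.$$
Summed over blocks, the pairs with an irregular member contribute at most $2(K_0+wK)$.

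If both members of a pair are regular, (12) shows that their segments (2) come within $4\tau$ of each other. They are then related by $\to$ in at least one direction, and such pairs contribute at most $2X/w$. Hence
$$\sum_S\iota(S)\le2K_0+2wK+2X/w. \tag{15}$$

*Step 4: clusters are not split.* Let $\iota_s$ be the number of members of $\mathcal G_s$ lying in blocks that it does not own, so that $\sum_s\iota_s=\sum_S\iota(S)$. Let $K_{0,s}$ be the number of its members that are not good.

If $\mathcal G_s$ owns no block, then $m_s=\iota_s$. Otherwise, match it with the first block $S$ that it owns. When $S$ was formed, at least $m_s-K_{0,s}-\iota_s$ good members of $\mathcal G_s$ were unassigned. By (G),
$$m_s-K_{0,s}-\iota_s\le\#S=\#(S\cap\mathcal G_s)+\iota(S).$$
Summing over $s$ gives $K\mathcal L\le K_0+2\sum_S\iota(S)$. Taking expectations and using (15) proves (4).

*Step 5: estimation.* Among the populations that are not singletons, $i$ and $i^+$ share a block with at most $2K\mathcal L$ exceptions. Suppose that they share a block, that neither is noisy, and that $d_i\ge\tau^{\eta/2}$. Then (14) gives
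$$|1-p_i/\widehat p_i|\le4\tau^{1-\eta/2}.$$
By (12) and (W),
$$\|\widehat F_i-F_i\|+|\widehat p_i/p_i-1|\le2\tau+4(1+B)\tau^{1-\eta/2}\le\tau^{1-\eta}.$$
The expected fraction of exceptions is bounded by (4), Step 1 and (13). ∎

### A.7 Proof of Proposition 8

(i) Take $K=2$, two cdfs $\Psi_0\ne\Psi_1$ in $\mathcal H$, and $\Psi=(\Psi_0+\Psi_1)/2$. Let $F_1=\Psi$. Let $F_2$ be either $\Psi$ or $\Psi+x(\Psi_1-\Psi_0)$, with $x=1/(4\sqrt n)$. Both configurations satisfy (S) with $\Delta=cn^{-1/2}$.

The $\chi^2$ divergence of the second choice of $F_2$ from the first is at most $4x^2$, and mixing with a common background cannot increase it. The Kullback–Leibler divergence between the two experiments is thus at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, any procedure returns the wrong partition with probability at least $1/4$, and its loss is then $1/2$.

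(ii) Choose $N\ge cn^{\alpha d}$ sources on the same $d+1$ points, at mutual distance at least $n^{-\alpha}$ and at distance at least $c$ from every background. They can be placed near a vertex of the simplex. Draw the labels $z_i$ uniformly from $\{1,\dots,N\}$ and the weights uniformly from $[\delta_1,\min(\delta_2,1)]$, all independently.

For one population with sample $X$, the redundancy bound for multinomial models (Krichevsky and Trofimov, 1981) bounds the mutual information by
$$I(z,p;X\mid G)\le\tfrac d2\log n+C.$$
Given $z$ and $G$, projecting $\widehat L-G$ onto $\Phi_z-G$ estimates $p$ with mean squared error at most $C/n$. The Gaussian bound on differential entropy then gives
$$I(p;X\mid z,G)\ge\tfrac12\log n-C.$$
Since $G$ is independent of $z$, the chain rule yields $I(z;X,G)\le\frac{d-1}2\log n+C$.

The optimal matching in the definition of $\mathcal L$ takes at most $(K+1)^N$ values. Together with the estimated blocks, it provides guesses of the labels with at most $K\mathcal L$ errors. By Fano's inequality,
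$$K\log N\le K\Big(\frac{d-1}2\log n+C\Big)+N\log(K+1)+K\log2+K\,\mathbb E\mathcal L\,\log N.$$
Divide by $K\log N$, let $K\to\infty$, and then let $n\to\infty$. ∎
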